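\documentclass[11pt]{article}
\usepackage[a4paper, margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\def\Re{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ind{\mathbb{I}}
\def\C{\mathcal{C}}
\def\U{\mathcal{U}}
\def\X{\mathcal{X}}
\def\txi{\tilde{\xi}}
\def\eps{\epsilon}
\def\vs{\varsigma}

\title{Solving Sampled Chance Constrained Programs to a Nearly Optimal Gap via Lifted Penalty Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
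The sample average approximation (SAA) of a chance constrained program is NP-hard, and the theory of the difference of convex (DC) algorithms applied to it is local. We determine, up to a logarithmic factor, how closely its global optimum can be approached in polynomial time when the underlying problem is convex and regular. With $d$ variables and $S$ scenarios, we run the lifted penalty algorithm of Li, Jiang, and Jiang from an arbitrary start, with a slowly growing penalty and a slightly reduced violation budget. With high probability it returns a feasible point within $O((d\log S/S)^{2/3})$ of the global SAA optimum, simultaneously for all admissible objectives and deterministic constraints. For a fixed instance, this gap is negligible next to the sampling error of the optimum itself. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has such a guarantee with gap $o((d/S)^{2/3})$, even for one linear chance constraint with standard Gaussian scenarios. In the same Gaussian model, the DC algorithms in the primal space can leave a gap that does not vanish as $S$ grows.
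\end{abstract}

\section{Introduction}

A chance constrained program asks for the cheapest decision that meets a random requirement with a prescribed probability:
\begin{equation}\label{p:true}
v^*=\min_{x\in\X}\bigl\{f(x):\ \Pr\{g(x,\txi)>0\}\le\alpha\bigr\}.
\end{equation}
Here $\X$ is a compact convex subset of a compact convex set $\U\subset\Re^d$, and $f$ and $g(\cdot,\xi)$ are convex and continuous. Joint constraints are included by taking $g$ to be a maximum. Given i.i.d.\ scenarios $\xi^1,\dots,\xi^S$, put $g_s:=g(\cdot,\xi^s)$ and $m:=\lfloor\alpha S\rfloor$. The sample average approximation (SAA) of Problem~\eqref{p:true} is
\begin{equation}\label{p:saa}
\hat v=\min_{x\in\X}\bigl\{f(x):\ \#\{s:g_s(x)>0\}\le m\bigr\}.
\end{equation}

Problem~\eqref{p:saa} is in general nonconvex even when Problem~\eqref{p:true} is convex. Li, Jiang, and Jiang~\cite{ljj} recently proposed two penalty based difference of convex (DC) algorithms for it, one in the primal space and one in a lifted space. In their experiments the lifted algorithm, started at random, ends within about one percent of the best mixed-integer solution. The primal algorithm often does not. Their theory concerns exact penalties, stationarity and local optimality, and it does not account for this difference. We therefore ask how far the lifted algorithm is from $\hat v$, and whether any efficient algorithm can come closer.

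To state our assumptions, define the violation probability and the value-at-risk by
\[
p(x,t):=\Pr\{g(x,\txi)>t\},\qquad q(x,u):=\min\{t:p(x,t)\le u\},\qquad q(x):=q(x,\alpha).
\]
The constraint of Problem~\eqref{p:true} reads $q(x)\le0$. A single constant $L\ge2$ measures regularity.

\begin{assumption}[Scenario distribution]\label{ass:dist}
The diameter of $\U$ is at most $L$, and the following hold.
\begin{itemize}
\item[(a)] Each $g(x,\txi)$ is integrable, and $g(\cdot,\xi)$ is $\Lambda(\xi)$-Lipschitz on $\U$ with $\E\Lambda(\txi)\le Ld$. For all distinct $x,x'\in\U$ and every interval $J$,
\[
\E\Bigl[\exp\Bigl(\frac{|g(x',\txi)-g(x,\txi)|}{L\|x'-x\|}\Bigr)\,\ind\{g(x,\txi)\in J\}\Bigr]\le L\min\{|J|,1\}.
\]
\item[(b)] The interval $W:=[\alpha-1/L,\alpha+1/L]$ lies in $(0,1)$. On $\U\times W$ the derivative $\vs:=-\partial_uq$ exists, $q$ and $\vs$ are $L$-Lipschitz, $|q|\le L$, and $\vs\ge1/L$.
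\item[(c)] The function $q(\cdot,u)$ is convex on $\U$ whenever $0<u<\sup_{x\in\U}p(x,0)$.
\end{itemize}
\end{assumption}

\begin{assumption}[Deterministic data]\label{ass:opt}
We have $\max_\X f-\min_\X f\le L$. Problem~\eqref{p:true} has a solution $x^*$ and a multiplier $\lambda^*\in[1/L,L]$, so that $\Gamma(x):=f(x)+\lambda^*q(x)-v^*\ge0$ on $\X$. Moreover:
\begin{itemize}
\item[(a)] $\|x-x^*\|^2\le L\bigl(\Gamma(x)+q(x)^2\bigr)$ for all $x\in\X$.
\item[(b)] For each $\mu\in[-1/L,1/L]$ there is $x_\mu\in\X$ with $q(x_\mu)=\mu$ and $\Gamma(x_\mu)\le L\mu^2$.
\end{itemize}
\end{assumption}

Assumption~\ref{ass:dist}(c) is the convexity of the true problem. Assumption~\ref{ass:opt} asks for quadratic growth of its augmented Lagrangian and for second-order stability of its optimal value. The algorithm sees only the scenarios, and no parametric form is imposed on their distribution. Section~\ref{sec:examples} gives examples.

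\subsection{Relevant Literature}

\noindent\textbf{Sampled Chance Constraints.}
Problem~\eqref{p:saa} is NP-hard for adversarial scenarios~\cite{lan}, and the classical optimality guarantees for sampling~\cite{la,cg} presuppose that it is solved exactly. The guarantees for scalable methods are of other kinds. DC and smoothing methods are shown to converge to stationary points~\cite{hyz,wang,pena,kl,clp,ljj}. ALSO-X and its recent relatives are shown to improve on the conditional value-at-risk approximation, and to be exact in special cases~\cite{jx,cj,wjs}. The bilinear formulation behind the lifted algorithm appears in~\cite{jx}. Pe\~na-Ordieres, Luedtke, and W\"achter~\cite{pena} observed that sampling creates artificial local minima, and used smoothing against them.

Convexity of the true problem under log-concavity is due to Pr\'ekopa~\cite{prekopa}. Kannan, Mount, and Tayur~\cite{kmt} exploit it in a randomized algorithm for the true problem. Closest to our use of it, Shen and Jiang~\cite{sj} show that Wasserstein chance constraints around a log-concave distribution are convex, and prove global convergence of a block coordinate method. Their distribution is not an empirical one. Transferring such results to Problem~\eqref{p:saa} by uniform convergence costs an error of order $\sqrt{d/S}$, which is larger than the gap obtained here.

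\noindent\textbf{Cube-Root Asymptotics.}
The exponents $1/3$ and $2/3$ are known for exact minimizers of discontinuous empirical criteria, from Kim and Pollard~\cite{kp} and, in growing dimension, from Mukherjee, Banerjee, and Ritov~\cite{mbr}. Lemma~\ref{lem:lower} is an argument of that type. Smoothed criteria were studied by Horowitz~\cite{horowitz} and optimized by path following by Feng, Ning, and Zhao~\cite{fnz}. We also draw on the ideas of graduated nonconvexity~\cite{bz} and of comparing empirical with population stationary points~\cite{mbm}. The statistical works above bound estimation errors. We know of no earlier result that identifies the cube-root scale as the limit of efficient optimization of the sampled problem.

\subsection{Summary of Contributions}

Throughout, $S\ge3$, and we set
\[
\eps:=\frac{d\log S}{S},\qquad\delta:=\eps^{1/3}.
\]
\begin{itemize}
\item[(i)] We prove a global guarantee for the lifted algorithm from every start. If the penalty grows by a factor $\beta$ per level, the algorithm reaches a point that violates at most $m+O(d\log S)$ scenarios and costs at most $\hat v+O(\eps^{2/3}+\sqrt{(\beta-1)\eps})$ (Theorem~\ref{thm:main}). With a slightly reduced budget, $O(\eps^{-4/3})$ convex subproblems give an exactly feasible point with gap $O(\eps^{2/3})$ (Corollary~\ref{cor:poly}).
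\item[(ii)] We prove that this gap is optimal up to a factor $O((\log S)^{2/3})$. A gap of $c(d/S)^{2/3}$, uniformly over the deterministic constraints, is NP-hard to achieve even when the scenarios are standard Gaussian and the true problem is a second-order cone program (Theorem~\ref{thm:hard}).
\item[(iii)] We prove that the lifting is essential. In the same Gaussian model with $d=2$, the primal algorithms of~\cite{ljj,wang}, run without a proximal term, stall next to their starting point and leave a constant gap (Theorem~\ref{thm:primal}).
\end{itemize}

\noindent\textbf{Organization.}
Section~\ref{sec:framework} recalls the algorithm, gives examples, and proves the probabilistic estimates. Section~\ref{sec:global} establishes the global guarantee. Section~\ref{sec:limits} contains the two negative results, and Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app} states the classical facts that we use.

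\noindent\textbf{Notation.}
We write $[t]_+:=\max\{t,0\}$, and $g_{(1)}(x)\le\dots\le g_{(S)}(x)$ for the ordered scenario values. The empirical violation frequency and its error are
\[
\hat p(x,t):=\frac1S\#\{s:g_s(x)>t\},\qquad\nu(x,t):=\hat p(x,t)-p(x,t).
\]
The standard normal density and distribution function are $\varphi$ and $\Phi$, with $\bar\Phi:=1-\Phi$ and $t_u:=\Phi^{-1}(1-u)$. In Sections~\ref{sec:framework} and~\ref{sec:global}, the positive constants $C$ (large), $c$ (small), and those in $O(\cdot)$ depend only on $L$ and may change from line to line.

\section{Algorithmic Framework}\label{sec:framework}

This section prepares the analysis. Its main result, Lemma~\ref{lem:uniform}, bounds the objective of the convex subproblem in terms of the true quantiles.

\subsection{The Lifted Algorithm}

Let $m'$ be the number of scenarios that the algorithm may discard, and put $\alpha':=m'/S$. We allow
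\begin{equation}\label{eq:budget}
m-\lceil\delta^2S\rceil\le m'\le m,\qquad\text{so that}\qquad 0\le\alpha-\alpha'\le3\delta^2 .
\end{equation}
The choice in~\cite{ljj} is $m'=m$. Once its slack variables are eliminated, the lifted penalty problem minimizes
\[
F_\sigma(x,z):=f(x)+\sigma\sum_{s=1}^Sz_s[g_s(x)]_+\quad\text{over } x\in\X,\ z\in\C:=\Bigl\{z\in[0,1]^S:\sum_sz_s\ge S-m'\Bigr\}.
\]
Minimizing over $z$ gives
\[
P_\sigma(x):=f(x)+\sigma S\,V(x),\qquad V(x):=\frac1S\sum_{s=1}^{S-m'}[g_{(s)}(x)]_+ .
\]
Algorithm~\ref{alg} restates Algorithms~3 and~4 of~\cite{ljj} with proximal parameter zero.

\begin{algorithm}[ht]
\caption{Lifted Penalty Continuation~\cite{ljj}}\label{alg}
\begin{algorithmic}[1]
\Require $z\in\C$, $\sigma_1>0$, $\beta>1$, tolerance $\eta\ge0$.
\For{$j=1,2,\dots$}
\State Choose $x'\in\arg\min_\X F_{\sigma_j}(\cdot,z)$.
\Repeat
\State Set $x\gets x'$, and let $z$ be a vertex of $\C$ that minimizes $F_{\sigma_j}(x,\cdot)$.
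\State Choose $x'\in\arg\min_\X F_{\sigma_j}(\cdot,z)$.
\Until{$F_{\sigma_j}(x,z)-F_{\sigma_j}(x',z)\le\eta$}
\State Set $x^j\gets x$ and $\sigma_{j+1}\gets\beta\sigma_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[Stability]
A point $x\in\X$ is $\eta$-stable for $\sigma$ if some minimizer $z\in\C$ of $F_\sigma(x,\cdot)$ satisfies $F_\sigma(x,z)\le F_\sigma(x',z)+\eta$ for all $x'\in\X$.
\end{definition}

Every inner iteration except the last lowers $P_{\sigma_j}$ by more than $\eta$. The inner loop is finite even for $\eta=0$, since $\C$ has finitely many vertices. Our bounds on the gap use only two properties of the iterates:
\begin{equation}\label{eq:props}
x^j\text{ is $\eta$-stable for }\sigma_j,\qquad P_{\sigma_{j+1}}(x^{j+1})\le P_{\sigma_{j+1}}(x^j).
\end{equation}
The second holds because the minimizers of $F_\sigma(x^j,\cdot)$ do not depend on $\sigma$.

\subsection{Instances Covered by the Assumptions}\label{sec:examples}

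In the first example $L$ does not depend on the dimension. Both negative results are proved for it.

\begin{example}[Gaussian value-at-risk]\label{ex:gauss}
Let $\alpha\in(0,1/2)$, and let $\txi=(\zeta,a)\in\Re\times\Re^{d-1}$ be standard Gaussian. For $x=(w,\tau)$ put
\[
g(x,\txi)=\zeta+a^\top w-\tau,\qquad f(x)=\tau,\qquad\U=\{\|w\|\le1\}\times[0,2t_\alpha],\qquad\X=K\times[0,2t_\alpha],
\]
where $K$ is a closed convex subset of the unit ball that contains $0$. Then both assumptions hold with $L$ depending only on $\alpha$.
\end{example}

\begin{proof}[Verification of the example]
Take $\Lambda=\|a\|+1$. The variable $g(x,\txi)$ is Gaussian with variance in $[1,2]$. Given $g(x,\txi)=y$, the increment divided by $\|x'-x\|$ is Gaussian, with variance at most $1$ and mean at most $1+|y+\tau|$ in absolute value. Its exponential moment times the density of $g(x,\txi)$ at $y$ is bounded and integrable in $y$, which gives Assumption~\ref{ass:dist}(a). Parts~(b) and~(c) follow from $q(x,u)=t_u\sqrt{1+\|w\|^2}-\tau$ and $p(x,0)\le1/2$. Finally, $x^*=(0,t_\alpha)$ and $\lambda^*=1$. Since $\Gamma(x)=t_\alpha(\sqrt{1+\|w\|^2}-1)$ and $\tau-t_\alpha=\Gamma(x)-q(x)$, Assumption~\ref{ass:opt} holds with $x_\mu=(0,t_\alpha-\mu)$.
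\end{proof}

Two further observations show the scope of the assumptions when $L$ may depend on the instance.
\begin{itemize}
\item[(i)] Consider a joint constraint $g(x,\txi)=\max_{i\le I}\{h_i(x)+\txi_i\}$ with convex Lipschitz $h_i$ and a nondegenerate Gaussian $\txi$. Assumption~\ref{ass:dist}(a) holds because the normalized increments and the density are bounded. Part~(b) follows from the implicit function theorem applied to the distribution function of $\txi$. Part~(c) holds because the epigraph $\{(x,t):p(x,t)\le u\}$ is convex by Pr\'ekopa's theorem~\cite{prekopa}.
\item[(ii)] Assumption~\ref{ass:opt}(a) holds if $f$ or $q$ is strongly convex. Part~(b) holds if the convex function $\mu\mapsto\min\{f(x):x\in\X,\ q(x)\le\mu\}$ has a second-order expansion at $0$ with nonzero slope. A convex function has such an expansion at almost every interior point of its domain.
\end{itemize}

\subsection{Uniform Estimates}

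The event in the next lemma does not involve $f$ or $\X$. This is why our guarantees hold for all deterministic data at once.

\begin{lemma}\label{lem:uniform}
Suppose that Assumption~\ref{ass:dist}(a) holds and $\eps\le c$. There is an event $\mathcal E$ of probability at least $1-2/S$ on which the following hold for all $x,x'\in\U$ and $t,t'\in[-L,L]$, where $r:=\|x'-x\|$. First,
\begin{equation}\label{eq:nu}
|\nu(x,t)|\le C\sqrt\eps,\qquad|\nu(x,t)-\nu(x',t')|\le C\sqrt{\eps(r+|t-t'|)}+C\eps .
\end{equation}
Second, let $t\ge0$, and let $z\in[0,1]^S$ satisfy $z_s=1$ if $g_s(x)<t$ and $z_s=0$ if $g_s(x)>t$. Then
\begin{equation}\label{eq:majorant}
\frac1S\sum_sz_s\bigl([g_s(x')]_+-[g_s(x)]_+\bigr)\le\int_{p(x,t)}^{p(x,0)}\bigl(q(x',u)-q(x,u)\bigr)du+C\bigl(r\sqrt{\eps t}+r^2+\eps^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $g:=g(x,\txi)$, $\Delta:=g(x',\txi)-g$, and $\psi:=[g+\Delta]_+-[g]_+$. For $r>0$, split according to the integer $i\ge0$ with $ir\le|g-t|<(i+1)r$. Assumption~\ref{ass:dist}(a) gives, for every real $t$,
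\begin{equation}\label{eq:cross}
\E\bigl[e^{|\Delta|/(2Lr)}\,\ind\{|g-t|\le|\Delta|\}\bigr]\le\sum_{i\ge0}2Lr\,e^{-i/(2L)}\le Cr .
\end{equation}
Hence $\E[|\Delta|\ind\{|g-t|\le|\Delta|\}]\le Cr^2$. Also, the events $\{g>t\}$ and $\{g+\Delta>t'\}$ differ with probability at most $C(r+|t-t'|)$, so $p$ is $C$-Lipschitz. Both conclusions hold for $r=0$ as well.

\smallskip\noindent\textbf{Step 1: The population inequality.}
Let $t\ge0$. For real numbers, $[a+b]_+-[a]_+\le b\,\ind\{a>0\}+|b|\,\ind\{|a|\le|b|\}$. Therefore
\[
\E[\psi\,\ind\{g\le t\}]\le\E[\Delta\,\ind\{0<g\le t\}]+Cr^2 .
\]
Apply Lemma~\ref{lem:cvar} to $g$, where it is an equality, and to $g+\Delta$. We obtain
\begin{align*}
\int_0^{p(x,0)}\bigl(q(x',u)-q(x,u)\bigr)du&\ge\E[\Delta\,\ind\{g>0\}],\\
\int_0^{p(x,t)}\bigl(q(x',u)-q(x,u)\bigr)du&\le\E\bigl([g+\Delta-t]_+-[g-t]_+\bigr)\le\E[\Delta\,\ind\{g>t\}]+Cr^2 .
\end{align*}
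Subtracting these inequalities yields
\begin{equation}\label{eq:pop}
\E[\psi\,\ind\{g\le t\}]\le\int_{p(x,t)}^{p(x,0)}\bigl(q(x',u)-q(x,u)\bigr)du+Cr^2 .
\end{equation}

\smallskip\noindent\textbf{Step 2: Discretization.}
Let $\omega:=S^{-4}$. Take an $\omega^2$-net of $\U$ with at most $(3L/\omega^2)^d$ points, and the grid $\omega\mathbb Z\cap[-2L,2L]$. A bar indicates that $x,x',t$ are replaced by nearest net and grid points. By Markov's inequality, with probability at least $1-1/S$ we have $\max_s\Lambda(\xi^s)\le1/\omega$, and then $|g_s(x)-g_s(\bar x)|\le\omega$ for all $s$ and $x$.

Steps~3 and~4 use at most $e^{CS\eps}$ random variables $Y$, indexed by net and grid points. Each satisfies $\E[e^{|Y|/b}\ind\{Y\ne0\}]\le\pi$ for its own $b$ and $\pi$. By Lemma~\ref{lem:bernstein} and a union bound, with probability at least $1-1/S$ all of them satisfy
\begin{equation}\label{eq:bern}
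\Bigl|\frac1S\sum_sY(\xi^s)-\E Y\Bigr|\le Cb\bigl(\sqrt{\pi\eps}+\eps\bigr).
\end{equation}
Let $\mathcal E$ be the intersection of these two events.

\smallskip\noindent\textbf{Step 3: Proof of~\eqref{eq:nu}.}
Applying~\eqref{eq:bern} with $b=1$ to the indicators $\ind\{\bar g>\bar t\}$ and to their pairwise differences proves~\eqref{eq:nu} at net and grid points. In general, both $\hat p(x,t)$ and $\hat p(\bar x,\bar t)$ lie between $\hat p(\bar x,\bar t+2\omega)$ and $\hat p(\bar x,\bar t-2\omega)$. These two bounds differ by at most $C\eps$. Thus $|\nu(x,t)-\nu(\bar x,\bar t)|\le C\eps$, and~\eqref{eq:nu} follows.

\smallskip\noindent\textbf{Step 4: Proof of~\eqref{eq:majorant}.}
Put
\[
Y:=\bar\psi\,\ind\{\bar g\le\bar t\}+|\bar\psi|\,\ind\{|\bar g-\bar t|\le2\omega\}.
\]
We have $z_s=\ind\{g_s(\bar x)\le\bar t\}$ unless $|g_s(\bar x)-\bar t|\le2\omega$. Hence $z_s\psi(\xi^s)\le Y(\xi^s)+2\omega$ for every $s$. Moreover $|Y|\le2|\bar\Delta|$, and $Y\ne0$ requires $0\le\bar g\le\bar t+2\omega$ or $|\bar g|\le|\bar\Delta|$. By Assumption~\ref{ass:dist}(a) and~\eqref{eq:cross}, the bound~\eqref{eq:bern} applies with $b=4L\bar r$ and $\pi=C(\bar t+\bar r+\omega)$. (If $\bar r=0$, then $Y=0$.)

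Next, $\E|\psi-\bar\psi|\le\omega$ and $\E\bar\psi^2\le C$, while $Y=\bar\psi\,\ind\{g\le t\}$ outside an event of probability $C\omega$. The Cauchy--Schwarz inequality gives $\E Y\le\E[\psi\,\ind\{g\le t\}]+C\sqrt\omega$. So the left side of~\eqref{eq:majorant} is at most
\[
\E[\psi\,\ind\{g\le t\}]+C\bigl(r\sqrt{\eps t}+r\sqrt{\eps r}+r\eps+\sqrt\omega\bigr).
\]
The last three error terms are $O(r^2+\eps^2)$, and~\eqref{eq:pop} completes the proof.
\end{proof}

Only the scenarios that are violated but not discarded contribute to the penalty. Their values lie in the band $(0,t(x)]$, where $t(x):=[g_{(S-m')}(x)]_+$. The next lemma describes this band. We will repeatedly use the identity
\begin{equation}\label{eq:inverse}
q(x,p(x,y))=y\qquad\text{whenever $p(x,y)$ is interior to $W$.}
\end{equation}
It holds because $q(x,p(x,y))\le y<q(x,u)$ for all $u<p(x,y)$, and $q(x,\cdot)$ is continuous on $W$.

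\begin{lemma}\label{lem:band}
Suppose that Assumption~\ref{ass:dist} holds, $\eps\le c$, and $\mathcal E$ occurs. Let $x\in\U$ and $t:=t(x)$. Then $t\le L$. If $t>0$, then
\begin{align}
p(x,t)&=\alpha'-\nu(x,t)+O(\eps)=\alpha+O(\sqrt\eps),\label{eq:band1}\\
p(x,y)-p(x,t)&\ge c\,(t-y)\qquad\text{for }0\le y\le t,\label{eq:band2}\\
V(x)&=\int_0^t\bigl(p(x,y)-p(x,t)\bigr)dy+O\bigl(t\sqrt{\eps t}+t\eps\bigr).\label{eq:band3}
\end{align}
\end{lemma}

\begin{proof}
At $y=q(x,\alpha-1/L)\in[-L,L]$ we have $\hat p(x,y)\le\alpha-1/L+C\sqrt\eps\le\alpha'$. Hence $t\le L$.

Let $t>0$. Then $\hat p(x,t)\le\alpha'<\hat p(x,t')$ for all $t'<t$. Letting $t'\uparrow t$ in~\eqref{eq:nu} gives $\hat p(x,t)=\alpha'+O(\eps)$, which proves~\eqref{eq:band1}. If $p(x,y)<\alpha+1/L$, then~\eqref{eq:inverse} gives $t-y\le L(p(x,y)-p(x,t))$. Otherwise $p(x,y)-p(x,t)\ge1/(2L)$, while $t-y\le L$. This proves~\eqref{eq:band2}. Finally, $V(x)=\int_0^t(\hat p(x,y)-\alpha')\,dy$, so~\eqref{eq:band3} follows from~\eqref{eq:band1} and~\eqref{eq:nu}.
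\end{proof}

\section{From Stationarity to Global Optimality}\label{sec:global}

We compare the SAA optimum and the iterates with a common reference value. Throughout this section, Assumptions~\ref{ass:dist} and~\ref{ass:opt} hold, $\eps\le c$, and $\mathcal E$ occurs.

Dividing $f$, $\sigma$ and $\eta$ by $\lambda^*$ does not change the iterates, and it preserves the assumptions with $L^2$ in place of $L$. After enlarging $L$ at the outset, we may therefore assume $\lambda^*=1$ in Section~\ref{sec:fixed} and in all proofs. Define
\[
\vs^*:=\vs(x^*,\alpha),\qquad\nu^*:=\nu(x^*,0),\qquad\bar v:=v^*+\vs^*\nu^* .
\]

\subsection{Feasible Points and Stable Points}\label{sec:fixed}

The first lemma shows that no feasible point is much cheaper than $\bar v$.

\begin{lemma}\label{lem:lower}
Every feasible point $x$ of Problem~\eqref{p:saa} satisfies $f(x)\ge\bar v+c\|x-x^*\|^2-C\delta^2$.
\end{lemma}

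\begin{proof}
Put $\rho:=\|x-x^*\|$ and $\nu:=\nu(x,0)$. Feasibility gives $p(x,0)\le\alpha-\nu$, so $e:=-q(x,\alpha-\nu)$ lies in $[0,L]$. By the mean value theorem and~\eqref{eq:nu},
\[
-q(x)=e+\bigl(\vs^*+O(\rho+\sqrt\eps)\bigr)\nu=e+\vs^*\nu^*+O(\sqrt{\eps\rho}+\eps).
\]
In particular $q(x)^2\le C(e+\eps)$, and Assumption~\ref{ass:opt}(a) gives $\Gamma(x)+e\ge c\rho^2-C\eps$. Thus
\[
f(x)=v^*+\Gamma(x)-q(x)\ge\bar v+c\rho^2-C\sqrt{\eps\rho}-C\eps .
\]
By Young's inequality, $C\sqrt{\eps\rho}\le c\rho^2/2+C'\eps^{2/3}$.
\end{proof}

We next describe all stable points for a given penalty. The parameter $\sigma$ fixes the number of scenarios in the band at about $1/\sigma$. The band therefore acts as a smoothing window, with bias of order $h=1/(\sigma S)$ and noise of order $\sqrt{\eps/h}$.

\begin{proposition}\label{prop:stable}
Let $h:=1/(\sigma S)$ and $\theta:=h+\sqrt{\eps/h}$. Suppose that $\theta\le c$ and $\eta\le L\eps$. Then every $\eta$-stable point $x$ for $\sigma$ satisfies $\|x-x^*\|\le C\theta$ and
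\begin{equation}\label{eq:stable}
\hat p(x,0)=\alpha'+h+O(h\theta),\qquad\frac{V(x)}{h}=\frac{\vs^*h}{2}+O(h\theta),\qquad f(x)=\bar v-\vs^*h+O(\theta^2).
\end{equation}
\end{proposition}

\begin{proof}
Note that $\theta\ge\delta\ge\sqrt\eps$. Put
\[
t:=t(x),\qquad u_1:=p(x,t),\qquad u_2:=p(x,0),\qquad\kappa:=\frac{u_2-u_1}{h}.
\]
By~\eqref{eq:band2}, $t\le C\kappa h$. Let $z$ be the vector in the definition of stability. If $t>0$, optimality of $z$ forces $z_s=1$ when $g_s(x)<t$ and $z_s=0$ when $g_s(x)>t$. If $t=0$, the second property still holds, and raising $z_s$ to $1$ whenever $g_s(x)<0$ preserves the stability inequality. So~\eqref{eq:majorant} applies in both cases.

Take $y\in\X$ and $\gamma\in(0,1]$, and put $R:=\|y-x\|$. Test stability at $x'=x+\gamma h(y-x)$. Use~\eqref{eq:majorant}, the convexity of $f$, and the convexity of $q(\cdot,u)$ for $u<u_2$. After division by $\gamma h$ we get
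\begin{equation}\label{eq:test}
0\le f(y)-f(x)+\frac1h\int_{u_1}^{u_2}\bigl(q(y,u)-q(x,u)\bigr)du+C\Bigl(R\theta\sqrt\kappa+\gamma R^2+\frac{\theta^2}{\gamma}\Bigr).
\end{equation}
Here we used $\sqrt{\eps t}/h\le C\theta\sqrt\kappa$ and $\eta/h+\eps^2/h^2\le C\theta^2$.

\smallskip\noindent\textbf{Step 1: The band is narrow.}
Suppose that $t>0$. Take $\gamma=1$ and $y=x_\mu$ with $\mu=-1/L$. For $u\in(u_1,u_2)$ we have $q(x,u)>0$, and~\eqref{eq:band1} gives $q(y,u)\le q(y,u_1)\le-1/(2L)$. Then~\eqref{eq:test} gives $\kappa\le C(1+\sqrt\kappa)$, so $\kappa\le C$. Consequently $|u-\alpha|\le C\theta$ on $[u_1,u_2]$, and this interval is interior to $W$. Since $\vs$ is Lipschitz,
\[
q(y,u)-q(x,u)\le q(y)-q(x)+C\theta R\qquad\text{for all }y\in\X,\ u\in[u_1,u_2].
\]
Insert this into~\eqref{eq:test} with $y=x_\mu$, and substitute $f=v^*+\Gamma-q$. For all $|\mu|\le1/L$ and $\gamma\in(0,1]$,
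\begin{equation}\label{eq:test2}
\Gamma(x)\le L\mu^2+(\kappa-1)\bigl(\mu-q(x)\bigr)+C\Bigl(\gamma\|x_\mu-x\|^2+\frac{\theta^2}{\gamma}\Bigr).
\end{equation}
This inequality also holds when $t=0$, because then $\kappa=0$ and the integral in~\eqref{eq:test} vanishes.

\smallskip\noindent\textbf{Step 2: The band is not empty.}
If $t=0$, then $p(x,0)\le\alpha+C\sqrt\eps$, so $q(x)\le C\sqrt\eps$. Taking $\mu=1/(2L)$ and $\gamma=\theta$ in~\eqref{eq:test2} gives $0\le-1/(4L)+C\theta$, which is false for small $\theta$. Hence $t>0$. By~\eqref{eq:inverse}, $q(x,u_2)=0$, and therefore $|q(x)|\le C\theta$.

\smallskip\noindent\textbf{Step 3: Localization.}
Assumption~\ref{ass:opt} gives $\|x_\mu-x\|^2\le C(\Gamma(x)+\theta^2+\mu^2)$. With $\gamma$ a sufficiently small constant, \eqref{eq:test2} becomes
\[
\tfrac12\Gamma(x)\le(L+1)\mu^2+(\kappa-1)\mu+C\theta|\kappa-1|+C\theta^2 .
\]
Choose $\mu=-c_0(\kappa-1)$ with a constant $c_0\le1/(2L+2)$. Since $\kappa\le C$, we can take $c_0$ so small that $|\mu|\le1/L$. Then $\Gamma(x)+c_0(\kappa-1)^2\le C\theta|\kappa-1|+C\theta^2$. It follows that
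\[
|\kappa-1|\le C\theta,\qquad\Gamma(x)\le C\theta^2,\qquad\|x-x^*\|\le C\theta .
\]

\smallskip\noindent\textbf{Step 4: The three expansions.}
We now have $u_2-u_1=h+O(h\theta)$ and $t\le Ch$. Also $\eps\le\sqrt{\eps h}\le h\theta$. By~\eqref{eq:band1} and~\eqref{eq:nu},
\[
\hat p(x,0)=\alpha'+(u_2-u_1)+\nu(x,0)-\nu(x,t)+O(\eps)=\alpha'+h+O(h\theta).
\]
For $|u-\alpha|\le C\theta$ we have $\vs(x,u)=\vs^*+O(\theta)$. Hence~\eqref{eq:inverse} gives $t-y=(\vs^*+O(\theta))(p(x,y)-u_1)$ for $y\in[0,t]$, and in particular $t=\vs^*h+O(h\theta)$. By~\eqref{eq:band3},
\[
V(x)=\frac{t^2}{2\vs^*}+O(h^2\theta)=\frac{\vs^*h^2}{2}+O(h^2\theta).
\]
Finally, $\nu(x,0)=\nu^*+O(\sqrt{\eps\theta})$, and both $\sqrt{\eps\theta}$ and $\alpha-\alpha'$ are $O(\theta^2)$. So $u_2-\alpha=h-\nu^*+O(\theta^2)$, and
\[
q(x)=q(x,\alpha)-q(x,u_2)=\vs^*(h-\nu^*)+O(\theta^2).
\]
Substituting into $f(x)=v^*+\Gamma(x)-q(x)$ gives the last expansion.
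\end{proof}

\subsection{The Gap Along the Penalty Path}

No single penalty level gives the rate $\eps^{2/3}$ through Proposition~\ref{prop:stable}. The excess violation is $h$ and the error is at least $\eps/h$, so one of the two is at least $\sqrt\eps$. We use the cost expansion only once, at a level where $\theta$ is small. From there on we use only descent and the size of the penalty term. The later increases of the penalized objective add up to almost exactly the amount by which it started below $\bar v$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:dist} holds and $\eps\le c$. With probability at least $1-2/S$, the following holds for every pair $(f,\X)$ satisfying Assumption~\ref{ass:opt}. Run Algorithm~\ref{alg} from any $z\in\C$, with $m'$ as in~\eqref{eq:budget} and
\[
\sigma_1\le\frac1{\delta S},\qquad1<\beta\le L,\qquad0\le\eta\le\eps .
\]
For every $j$ with $C/S\le\sigma_j\le c/(d\log S)$, the iterate $x^j$ violates at most $m'+2\lambda^*/\sigma_j$ scenarios, and
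\begin{equation}\label{eq:gap}
f(x^j)\le\hat v+C\Bigl(\eps^{2/3}+\sqrt{(\beta-1)\eps}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
After normalization, let $h_l:=1/(\sigma_lS)$, $\theta_l:=h_l+\sqrt{\eps/h_l}$, and $P_l:=P_{\sigma_l}(x^l)$. Then $h_1\ge\delta/L$, $h_{l+1}=h_l/\beta$, and $\eta\le L\eps$. The stated range of $\sigma_j$ makes $\theta_j$ small enough for Proposition~\ref{prop:stable}. Its first expansion gives $\hat p(x^j,0)\le\alpha'+2h_j$, which is the bound on the violations.

Define
\[
G:=\eps^{2/3}+\sqrt{(\beta-1)\eps},\qquad\bar h:=\frac1L\min\Bigl\{\delta,\sqrt{\frac{\eps}{\beta-1}}\Bigr\}.
\]
Each of $\bar h^2$, $\eps/\bar h$ and $(\beta-1)\bar h$ is at most $LG$. By Lemma~\ref{lem:lower}, it suffices to prove
\begin{equation}\label{eq:gapbar}
f(x^j)\le\bar v+CG .
\end{equation}

If $h_j\ge\bar h$, then~\eqref{eq:stable} gives $f(x^j)\le\bar v-\vs^*h_j+Ch_j^2+C\eps/\bar h$. Since $h_j\le c$, this implies~\eqref{eq:gapbar}.

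Otherwise, let $i<j$ be the last index with $h_i\ge\bar h$. Then $h_i<\beta\bar h\le\delta$, so Proposition~\ref{prop:stable} applies at all levels $i\le l\le j$. At level $i$ it gives
\[
P_i\le\bar v-\frac{\vs^*h_i}{2}+C\theta_i^2 .
\]
For $i\le l<j$, properties~\eqref{eq:props} and~\eqref{eq:stable} give
\begin{equation}\label{eq:increment}
P_{l+1}-P_l\le(\beta-1)\frac{V(x^l)}{h_l}\le(\beta-1)\Bigl(\frac{\vs^*h_l}{2}+Ch_l^2+C\sqrt{\eps h_l}\Bigr).
\end{equation}
Summing geometric series,
\[
(\beta-1)\sum_{l\ge i}h_l=\beta h_i,\qquad(\beta-1)\sum_{l\ge i}h_l^2\le\beta h_i^2,\qquad(\beta-1)\sum_{l\ge i}\sqrt{h_l}\le2\beta\sqrt{h_i}.
\]
Since $h_i^2+\sqrt{\eps h_i}=h_i\theta_i\le\theta_i^2$, we conclude that
\begin{equation}\label{eq:telescope}
f(x^j)\le P_j\le\bar v+(\beta-1)\frac{\vs^*h_i}{2}+C\theta_i^2\le\bar v+CG .
\end{equation}
This proves~\eqref{eq:gapbar}.
\end{proof}

Reducing the budget absorbs the excess violations. The parameters in the next result depend only on $d$, $S$ and $\alpha$.

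\begin{corollary}\label{cor:poly}
In the setting of Theorem~\ref{thm:main}, take
\[
m'=m-\lceil\delta^2S\rceil,\qquad\sigma_1=\frac1{\delta S},\qquad\beta=1+\delta,\qquad\eta=\eps ,
\]
and stop at the first $x^j$ that is feasible for Problem~\eqref{p:saa}. The algorithm stops after at most $C\eps^{-4/3}$ convex subproblems, and its output $x$ satisfies
\[
\hat v\le f(x)\le\hat v+C\Bigl(\frac{d\log S}{S}\Bigr)^{2/3},\qquad\|x-x^*\|\le C\Bigl(\frac{d\log S}{S}\Bigr)^{1/3}.
\]
\end{corollary}

\begin{proof}
Let $j_1$ be the first level with $h_{j_1}\le\delta^2/2$. Since $\delta$ and $\eps/\delta^2=\delta$ are small, all levels up to $j_1$ lie in the range of Theorem~\ref{thm:main}. The point $x^{j_1}$ violates at most $m'+\delta^2S\le m$ scenarios. So the algorithm stops within $j_1\le C\delta^{-1}\log(1/\delta)$ levels. Here $G=2\delta^2$, and both bounds follow from~\eqref{eq:gapbar} and Lemma~\ref{lem:lower}.

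It remains to count subproblems. Since $V(x)\le t(x)\le L$, we have $P_{\sigma_1}\le\min_\X f+C/\delta$ on $\X$. By the second inequality in~\eqref{eq:increment}, the penalty updates raise the objective by at most $C\delta$ in total. The objective never falls below $\min_\X f$, and all but two subproblems per level lower it by more than $\eps$. The total is at most $C/(\delta\eps)+2j_1\le C\eps^{-4/3}$.
\end{proof}

When some decision satisfies all scenarios with a margin, the budget need not be reduced. The path can then be followed until the penalty is exact.

\begin{proposition}\label{prop:exact}
In the setting of Theorem~\ref{thm:main}, let $m'=m$ and $\eta=0$. Suppose that some $x^\circ\in\X$ has $g_s(x^\circ)\le-1/L$ for all $s$. Then every $x^j$ with $\sigma_j\ge C$ is feasible for Problem~\eqref{p:saa} and satisfies~\eqref{eq:gap} with the additional term $C\eps\log S$.
\end{proposition}

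\begin{proof}
Suppose that $t:=t(x^l)>0$. Move from $x^l$ toward $x^\circ$ by the fraction $t/(t+1/L)\le Lt$. By convexity, the new point satisfies every scenario with $g_s(x^l)\le t$, hence every scenario of positive weight. Stability gives $\sigma_lSV(x^l)\le L^2t$. Since $SV(x^l)\ge t$, this forces $\sigma_l\le L^2$, which proves feasibility.

Let $j_0$ be the last level in the range of Theorem~\ref{thm:main}. Then $h_{j_0}\le C\eps<\bar h$, so~\eqref{eq:telescope} holds at $j_0$. For $l\ge j_0$ with $t=t(x^l)>0$, Lemma~\ref{lem:band} gives
\[
ct^2-Ct(\sqrt{\eps t}+\eps)\le V(x^l)\le L^2h_lt\le C\eps t .
\]
Hence $t\le C\eps$ and $V(x^l)/h_l\le C\eps$. By the first inequality in~\eqref{eq:increment}, each such level adds at most $C(\beta-1)\eps$ to $P_l$, and levels with $t=0$ add nothing. At most $C\log S/(\beta-1)$ levels $l\ge j_0$ have $\sigma_l\le L^2$. Lemma~\ref{lem:lower} completes the proof.
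\end{proof}

Two consequences are worth recording.
\begin{itemize}
\item[(i)] The proof of Corollary~\ref{cor:poly} shows that $\hat v$ and the cost of the output both equal $v^*+\lambda^*\vs^*\nu(x^*,0)+O(\eps^{2/3})$. For a fixed instance, $\sqrt S\,\nu(x^*,0)$ is asymptotically normal with variance $\alpha(1-\alpha)$. The cost of the output thus has the same limit law as the exact mixed-integer optimum.
\item[(ii)] The bound~\eqref{eq:gap} quantifies a price of speed. Any fixed $\beta$ gives a gap $O(\sqrt\eps)$, and every $\beta\le1+\delta$ gives $O(\eps^{2/3})$.
\end{itemize}

\section{Limits of Efficient Approximation}\label{sec:limits}

We now turn to Example~\ref{ex:gauss}, with scenarios $(\zeta_s,a_s)$ and $\eps\to0$. Let $\hat Q(w)$ be the $(m+1)$st largest of the numbers $\zeta_s+a_s^\top w$. The sampled constraint reads $\hat Q(w)\le\tau$. On $\mathcal E$, the first bound in~\eqref{eq:nu} gives
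\begin{equation}\label{eq:Q}
\hat Q(w)=t_\alpha\sqrt{1+\|w\|^2}+O(\sqrt\eps)\in[0,2t_\alpha]\qquad\text{for }\|w\|\le1,
\end{equation}
so that $\hat v=\min_K\hat Q$. In this section, the constants in $O(\cdot)$ depend only on $\alpha$.

\subsection{Hardness with Gaussian Scenarios}

A reduction cannot choose the scenarios, since they must be Gaussian. Instead we find a subspace on which their noise is predictable. On this subspace the empirical quantile decreases with the norm, although the true quantile increases with it. The subspace is tilted so that the scenarios just above the threshold have slightly too much variance. A move in any of its directions then repairs more scenarios than it breaks.

\begin{lemma}\label{lem:plant}
Let $n\to\infty$ and $d=n^2$, with $S$ polynomially bounded in $d$ and $\eps\to0$. Put $\vartheta:=(d/S)^{1/3}$ and $c_1:=\varphi(0)/\sqrt{\varphi(t_\alpha)}$. Fix a sufficiently small $\kappa>0$. With probability tending to one, the $(d-1)\times n$ matrix $M$ defined in~\eqref{eq:M} is injective, has norm $o(1)$, and satisfies
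\begin{equation}\label{eq:plant}
\hat Q(Mv)=\hat Q(0)-\kappa^3\vartheta^2\bigl(c_1\|v\|+O(\kappa)\bigr)\qquad\text{for all }\|v\|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
All estimates hold uniformly in $v$ with probability tending to one. Let $J:=(t_\alpha,t_\alpha+\vartheta]$, $B:=\{s:\zeta_s\in J\}$, and $k:=|B|$. Then $k=(1+o(1))\varphi(t_\alpha)S\vartheta$, and hence
\[
\sqrt{d/k}=(1+o(1))\,\vartheta/\sqrt{\varphi(t_\alpha)} .
\]
Let $A=[A_1\ A_2]$ be the matrix with rows $a_s^\top$, $s\in B$, where $A_1$ has $n$ columns. Define
\begin{equation}\label{eq:M}
Nv:=\Bigl(v,\ \frac{\kappa}{\sqrt{dk}}A_2^\top A_1v\Bigr),\qquad M:=\kappa^2\vartheta N .
\end{equation}

\smallskip\noindent\textbf{Step 1: Excess variance in the band.}
Condition on the $\zeta_s$. Lemma~\ref{lem:sv} gives $\|A_1^\top A_1-kI\|=O(\sqrt{nk})$ and $\|A_2^\top A_2-kI\|=O(\sqrt{dk})$. Given $A_1$, the restriction of $A_2^\top$ to the range of $A_1$ is a $(d-1-n)\times n$ standard Gaussian matrix. So $\|A_2^\top A_1v\|^2=(1+o(1))dk\|v\|^2$. Writing $Nv=(v,v')$, we get $\|v'\|=(1+o(1))\kappa\|v\|$ and
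\begin{align}
\|ANv\|^2-k\|Nv\|^2&=v^\top(A_1^\top A_1-kI)v+2v'^\top A_2^\top A_1v+v'^\top(A_2^\top A_2-kI)v'\notag\\
&=\bigl(2\kappa+O(\kappa^2)\bigr)\sqrt{dk}\,\|v\|^2 .\label{eq:excess}
\end{align}
In particular, $M$ is injective and $\|M\|=o(1)$.

\smallskip\noindent\textbf{Step 2: Decoupling.}
Keep the conditioning on the $\zeta_s$. The matrix $N$ is a function of $A^\top A$. Given $A^\top A$, the law of $A$ is invariant under left multiplication by orthogonal matrices. Hence $AN=U(N^\top A^\top AN)^{1/2}$, where $U$ is a uniformly distributed $k\times n$ matrix with orthonormal columns, independent of $A^\top A$.

On an enlarged probability space, let $R:=(Z^\top Z)^{1/2}$ for an independent $k\times n$ standard Gaussian matrix $Z$. By the same invariance, $UR$ has the law of $Z$. Denote its rows by $b_s^\top$, $s\in B$. For $s\notin B$, put $b_s:=(N^\top N)^{-1/2}N^\top a_s$. Given $A$ and $R$, these vectors are independent and standard Gaussian. The conditional law of $(b_1,\dots,b_S)$ thus does not depend on the $\zeta_s$, and the pairs $(\zeta_s,b_s)$ are i.i.d.\ standard Gaussian in $\Re^{1+n}$.

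Let $T_0:=(N^\top N)^{1/2}$ and $T_1:=R^{-1}(N^\top A^\top AN)^{1/2}$, and put $w_i:=\kappa^2\vartheta T_iv$. By construction,
\[
a_s^\top Mv=b_s^\top w_0\quad(s\notin B),\qquad a_s^\top Mv=b_s^\top w_1\quad(s\in B).
\]
We have $\|T_0v\|=\|Nv\|$. By Lemma~\ref{lem:sv}, $\|T_1v\|^2=(1+O(\sqrt{n/k}))\|ANv\|^2/k$. Since $n=o(d)$, it follows from~\eqref{eq:excess} that the norms $\rho_i:=\|w_i\|$ satisfy
\begin{equation}\label{eq:rho}
\rho_i=(1+O(\kappa))\,\kappa^2\vartheta\|v\|,\qquad\rho_1-\rho_0=(1+O(\kappa))\frac{\kappa^3\vartheta^2\|v\|}{\sqrt{\varphi(t_\alpha)}} .
\end{equation}

\smallskip\noindent\textbf{Step 3: The remaining noise is negligible.}
On the unit ball of $\Re^{2n}$, consider the random function
\[
\tilde g(w_0,w_1):=\zeta+b^\top w_0\,\ind\{\zeta\notin J\}+b^\top w_1\,\ind\{\zeta\in J\}.
\]
Its increments are bounded by $|b^\top(w_0'-w_0)|+|b^\top(w_1'-w_1)|$. Given $b$, its density is at most $2\varphi(0)$. So it satisfies Assumption~\ref{ass:dist}(a) with $L$ independent of $n$ and $S$. Therefore~\eqref{eq:nu} holds for it, with $\eps$ replaced by $2n\log S/S=o(\vartheta^3)$. This bound is uniform, so it applies at the sample-dependent points $(w_0,w_1)$ of Step~2.

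Let $\hat t:=\hat Q(0)$. Then $\hat t=t_\alpha+o(\vartheta)$, and exactly $m$ of the $\zeta_s$ exceed $\hat t$. Let $\hat p_v(t)$ be the fraction of scenarios with $\zeta_s+a_s^\top Mv>t$. Take $v\ne0$ and $|t-\hat t|\le\vartheta^2$. Comparing $(w_0,w_1,t)$ with $(0,0,\hat t)$ in~\eqref{eq:nu} gives
\begin{equation}\label{eq:pv}
\hat p_v(t)-\frac mS=\bar\Phi\Bigl(\frac{t}{\sqrt{1+\rho_0^2}}\Bigr)-\bar\Phi(\hat t)+H(\rho_1)-H(\rho_0)+o(\vartheta^2),
\end{equation}
where $H(\rho):=\int_J\varphi(\zeta)\,\Phi((\zeta-t)/\rho)\,d\zeta$.

\smallskip\noindent\textbf{Step 4: Evaluation.}
The difference of the two $\bar\Phi$ terms is $-\varphi(t_\alpha)(t-\hat t)+O(\kappa^4\vartheta^2)$. With $y_0:=(t_\alpha-t)/\rho$ and $y_1:=(t_\alpha+\vartheta-t)/\rho$, we have
\[
H'(\rho)=-\int_{y_0}^{y_1}\varphi(t+\rho y)\,y\,\varphi(y)\,dy=-\varphi(t_\alpha)\bigl(\varphi(y_0)-\varphi(y_1)\bigr)+O(\vartheta).
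\]
If $\|v\|\ge\kappa$ and $\rho\in[\rho_0,\rho_1]$, then $y_0=o(1)$ and $y_1\ge1/(2\kappa^2)$, so $H'(\rho)=-\varphi(t_\alpha)\varphi(0)+O(\kappa)$. If $\|v\|<\kappa$, we use only $H'=O(1)$. In both cases, \eqref{eq:rho} and~\eqref{eq:pv} give
\[
\hat p_v(t)-\frac mS=-\varphi(t_\alpha)\bigl(t-\hat t+c_1\kappa^3\vartheta^2\|v\|\bigr)+O(\kappa^4\vartheta^2).
\]
For small $\kappa$, the right side changes sign inside the range $|t-\hat t|\le\vartheta^2$. Since $\hat Q(Mv)=\min\{t:\hat p_v(t)\le m/S\}$, this proves~\eqref{eq:plant}.
\end{proof}

Minimizing $\hat Q$ over a polytope in this subspace amounts to maximizing a norm over a polytope, which encodes the maximum cut problem.

\begin{theorem}\label{thm:hard}
For every rational $\alpha\in(0,1/2)$ there is $c_\alpha>0$ with the following property. Let $S=S(d)$ be polynomially bounded and computable in polynomial time, with $d\log S/S\to0$. Consider a randomized polynomial-time algorithm that receives the sample of Example~\ref{ex:gauss}, rounded to $d$ binary places, and a rational polytope $K$ in the unit ball with $0\in K$. Suppose that for all large $d$, with probability at least $1/2$ over the sample, for every such $K$ the algorithm returns with probability at least $1/2$ a point $w\in K$ with
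\[
\hat Q(w)\le\min_K\hat Q+c_\alpha\,(d/S)^{2/3}.
\]
Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
It is NP-hard to approximate the maximum cut of a multigraph within any factor larger than $16/17$~\cite{hastad}. Take a multigraph with $\ell$ vertices, a nonempty edge set $E$, and signed edge--vertex incidence matrix $D$. Let $n:=|E|+\ell$, which we may assume to be large. For $y\in\{-1,1\}^\ell$,
\[
\|(Dy,\,y/\ell)\|^2=4\,\mathrm{cut}(y)+1/\ell .
\]
The maximum cut lies between $|E|/2$ and $|E|$. So we can compute a rational multiple $\Pi$ of the injective map $y\mapsto(Dy,y/\ell)$ such that $\mathrm{opt}:=\max_{y\in[-1,1]^\ell}\|\Pi y\|$ lies in $[1/2,1]$.

Let $d:=n^2$, draw the sample, form $M$, and run the algorithm on
\[
K:=M\Pi\,[-1,1]^\ell .
\]
This set contains $0$ and lies in the unit ball. As an injective linear image of a cube, it has a linear description of polynomial size. Take $c_\alpha:=\kappa^4$. With probability at least $1/4-o(1)$, the algorithm succeeds and~\eqref{eq:plant} holds. Its output $w=M\Pi y$ then satisfies
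\[
\|\Pi y\|\ge\mathrm{opt}-O(\kappa)\ge0.99\,\mathrm{opt},
\]
once $\kappa$ is fixed small enough in terms of $\alpha$. Recover $y$ by linear algebra. By convexity, its coordinates can be rounded to $\pm1$ one at a time without decreasing $\|\Pi y\|$. The resulting cut has at least $0.97$ times the maximum size. A cut can be checked, so the error is one-sided.

It remains to account for finite precision. The rounded sample can be generated in polynomial time, up to an exponentially small error in total variation. With probability $1-o(1)$ it determines $B$. It then yields a rational matrix within $2^{-d/2}$ of $M$ whose top block is a positive multiple of the identity. Using this matrix in place of $M$ changes the left side of~\eqref{eq:plant} by $o(\vartheta^2)$. Hence $\mathrm{NP}\subseteq\mathrm{RP}$.
\end{proof}

We compare Theorem~\ref{thm:hard} with Corollary~\ref{cor:poly}.
\begin{itemize}
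\item[(i)] On these instances the subproblems of Algorithm~\ref{alg} are linear programs, and $L$ depends only on $\alpha$. Rounding the sample is harmless, since the proof of Lemma~\ref{lem:uniform} tolerates errors of order $S^{-4}$ in the $g_s$. So the best gap attainable in polynomial time lies between $c(d/S)^{2/3}$ and $C(d\log S/S)^{2/3}$, unless $\mathrm{NP}=\mathrm{RP}$.
\item[(ii)] The two results have the same order of quantifiers: the sample is random, and the guarantee covers every $K$. The hard polytope depends on the sample. We do not claim hardness for a polytope that is fixed before the sample is drawn.
\end{itemize}

\subsection{Failure in the Primal Space}

The primal algorithms write the constraint as $G_1-G_2\le0$, where $G_1$ and $G_2$ are the sums of the $m+1$ and of the $m$ largest scenario values. At the iterate $(w^k,\tau^k)$ they linearize $G_2$. In Example~\ref{ex:gauss}, the linearization error is a convex function $D_k(w)\ge0$ with $D_k(w^k)=0$. Without a proximal term, the subproblems of~\cite[Algorithm~2]{ljj} and of~\cite{wang} are, respectively, the convex programs
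\begin{equation}\label{eq:primal}
\min_{(w,\tau)\in\X}\bigl\{\tau+\sigma[\hat Q(w)-\tau]_++\sigma D_k(w)\bigr\},\qquad\min_{(w,\tau)\in\X}\bigl\{\tau:\ \hat Q(w)+D_k(w)\le\tau\bigr\}.
\end{equation}

\begin{theorem}\label{thm:primal}
In Example~\ref{ex:gauss}, let $d=2$ and $K=[-1,1]$, and fix $w^0\in(-1,1)\setminus\{0\}$. With probability tending to one as $S\to\infty$, every sequence generated from $w^0$ by the subproblems~\eqref{eq:primal}, with arbitrary positive penalties, satisfies $|w^k-w^0|\le S^{-1/3}$ for all $k$. Consequently, every feasible iterate costs at least
\[
\hat v+t_\alpha\bigl(\sqrt{1+(w^0)^2}-1\bigr)-o(1).
\]
\end{theorem}

\begin{proof}
Minimize over $\tau$ in~\eqref{eq:primal}, using~\eqref{eq:Q}. This shows that $w^{k+1}$ minimizes the convex function $\min\{1,\sigma\}\hat Q+\sigma D_k$, where $\sigma=1$ for the second subproblem. Along the segment from $w^k$ to $w^{k+1}$, this function is nonincreasing and $D_k$ is nondecreasing. Hence $\hat Q$ is nonincreasing along the segment. Put $\omega:=S^{-1/3}$. It suffices to find, on each side of $w^0$ and within distance $\omega$, an interval on which $\hat Q$ strictly increases away from $w^0$.

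Consider the right side. Let $\ell_s(w):=\zeta_s+a_sw$ and $Q_0:=t_\alpha\sqrt{1+(w^0)^2}$. The number of scenarios with $a_s\ge1$ and $\ell_s(w^0)\in(Q_0-2\omega/3,\,Q_0-\omega/3)$ is binomial with mean of order $S^{2/3}$. So with probability tending to one there is such a scenario, and by~\eqref{eq:Q} it satisfies
\[
\ell_s(w^0)<\hat Q(w^0)<\ell_s(w^0+\omega).
\]
If $\hat Q(w^0+\omega)>\hat Q(w^0)$, the piecewise affine function $\hat Q$ has an increasing piece in $[w^0,w^0+\omega]$. Otherwise $\ell_s$ passes from below $\hat Q$ to above it on this interval. Almost surely no three of the lines meet in a point, so the rank of $\ell_s$ changes by one at a time. Hence $\hat Q=\ell_s$ on some open subinterval, where its slope is at least $1$. The left side is treated in the same way with $a_s\le-1$. The bound on the cost follows from~\eqref{eq:Q}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

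For a convex and regular chance constrained program, lifted penalty continuation solves the sampled problem to within $O((d\log S/S)^{2/3})$ from any start. Up to the logarithm, no polynomial-time algorithm does better uniformly over the deterministic data, unless $\mathrm{NP}=\mathrm{RP}$. The primal algorithms have similar stationarity guarantees but no such global one. Three questions remain open: whether the logarithm is needed, whether a fixed growth factor $\beta$ already attains the exponent $2/3$, and whether the hardness persists when the deterministic data are chosen before the sample.

\appendix
\section{Preliminaries from Probability}\label{app}

The first fact is the pair of variational formulas for the conditional value-at-risk; see~\cite{ru}.

\begin{lemma}\label{lem:cvar}
Let $Y$ be integrable, and let $q_Y(u):=\min\{t:\Pr\{Y>t\}\le u\}$. For every event $A$ and every real $t$,
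\[
\E[Y\,\ind_A]\le\int_0^{\Pr(A)}q_Y(u)\,du\le t\Pr(A)+\E[Y-t]_+ .
\]
Both inequalities are equalities when $A=\{Y>t\}$.
\end{lemma}

The second is Bernstein's inequality~\cite[Theorem~2.10]{blm}, applied with the moment bounds $\E|Y|^i\le i!\,b^i\pi$ that follow from its hypothesis.

\begin{lemma}\label{lem:bernstein}
Let $Y_1,\dots,Y_S$ be independent copies of $Y$, where $\E[e^{|Y|/b}\,\ind\{Y\ne0\}]\le\pi$. For $y>0$, with probability at least $1-2e^{-y}$,
\[
\Bigl|\frac1S\sum_sY_s-\E Y\Bigr|\le b\Bigl(2\sqrt{\frac{\pi y}{S}}+\frac yS\Bigr).
\]
\end{lemma}

The third is~\cite[Theorem~II.13]{ds}.

\begin{lemma}\label{lem:sv}
Let $l\le k$. With probability at least $1-2e^{-l/2}$, all singular values of a $k\times l$ standard Gaussian matrix lie in $[\sqrt k-2\sqrt l,\ \sqrt k+2\sqrt l]$.
\end{lemma}

\end{document}
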